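# Short Proofs of Self-Triggered Consensus in Switching Networks under Spanning-Tree Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the consensus theorems of Liu, Lu, Jiao and Chen. In their distributed algorithm, each update interval is a fraction, bounded away from 0 and 1, of the reciprocal of the agent's weighted in-degree. Consensus holds if the weights come from a fixed graph with a spanning tree, rescaled within fixed positive bounds. It holds almost surely if each agent draws i.i.d. weights, the in-degrees stay within fixed positive bounds, and the mean graph has a spanning tree. We prove both statements directly in continuous time.

We also reprove the general discrete-time theorem behind the original analysis. It gives almost sure consensus for adapted averaging with bounded delays and uniformly positive undelayed self-weights, provided that the conditionally expected weights over each window of a fixed length contain a uniformly positive spanning tree. The proof consists of a count of agents below a random threshold and the tower property. Neither argument uses state augmentation or products of stochastic matrices.

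## I. Introduction

Agents with limited resources often transmit their states only at isolated times. Liu, Lu, Jiao and Chen [1] showed that these times can be chosen from the coupling weights alone. Under spanning-tree conditions and step-size bounds, they proved consensus for a centralized algorithm [1, Theorems 1–2] and a distributed one [1, Theorems 3–5]. For the latter, they merge the agents' clocks to obtain a delayed discrete-time system and apply a general theorem on adapted weights [1, Theorem 6]. The proof of that theorem rests on nine lemmas.

The undelayed case of the general theorem is due to Liu, Lu and Chen [2], and the delayed case already appears in Lu, Atay and Jost [3, Theorem 3.2]. Both [1] and [3] enlarge the state to remove the delays. They then use indecomposable aperiodic matrices, scrambling products and the conditional Borel–Cantelli lemma. Aghajan and Touri [4, Lemmas 3 and 5] give a shorter argument without delays. They assemble a realized spanning tree edge by edge over $n^2$ windows, bound the probability of success, and apply a mixing estimate and Hajnal's inequality. Shi, Anderson and Johansson [5, Proposition 1] contract the expected range directly. They have no delays, and they assume that realized spanning trees occur with positive probability.

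In [1], [3] and [4], connectivity in expectation must be converted into an event on which a matrix product contracts. We remove that conversion and the matrix theory that follows it.

First, for the general theorem, we count the agents that lie within a threshold of either end of the range. After each window, the threshold is multiplied by the largest weight that actually entered one of these two sets, even if that weight is zero. One set is then empty after $n-1$ windows on every sample path. The hypothesis on conditional expectations bounds the mean of the final threshold directly.

Second, the distributed algorithm does not need the general theorem. Its spanning tree is fixed, so a bound can be passed from parent to child in continuous time. The law of large numbers supplies times at which the tree edges act in the right order, however the update times are chosen within their permitted ranges.

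Several ingredients are classical. The range over a delay window, and the propagation of lower bounds through self-weights, come from the theory of asynchronous agreement [6], [7]. The midpoint split and the use of the expected range appear in [5]. Arguments with two disjoint sets of agents go back at least to Moreau [8]. Our $(n-1)$-step count is a weighted, forward version of the deterministic count of Charron-Bost, Függer and Nowak [9, Lemma 6]. What we add is the random threshold and the pathwise treatment of the clocks.

Section II fixes notation, and Section III treats the two algorithms. Section IV gives an example and Section V concludes. The Appendix proves the general theorem and can be read directly after Section II.

## II. Preliminaries

There are $n\ge2$ agents. They *reach consensus* if all their states converge to one common limit, which may be random.

A nonnegative matrix $[b_{ij}]$ gives the ordered pair $(j,i)$, $j\ne i$, the weight $b_{ij}$. A *Laplacian* $[l_{ij}]$ has zero row sums and nonpositive off-diagonal entries, and gives $(j,i)$ the weight $-l_{ij}$. A *spanning tree* is a directed tree of positive-weight edges in which a root has a path to every other agent. It is an *$\eta$-spanning tree* if all its weights are at least $\eta$.

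A pair $(j,i)$ *enters* a set $S$ if $j\notin S$ and $i\in S$. We use the following fact.

> **(F)** If $U$ and $V$ are disjoint nonempty sets of agents, then every spanning tree has an edge that enters $U$ or enters $V$.

Indeed, one of the two sets does not contain the root, and a path from the root to that set must enter it.

A sequence is *adapted* to a filtration $\{\mathcal F_k\}$ if its $k$th term is $\mathcal F_k$-measurable. Beyond the basic properties of conditional expectation, we use only the strong law of large numbers: averages of bounded i.i.d. variables converge almost surely to their mean.

## III. Self-Triggered Consensus Algorithm

### A. Centralized Approach

Let $L^k=[l_{ij}^k]$ be Laplacians such that $l^k_{\max}=\max_i l_{ii}^k$ lies in $(0,l_{\max}]$ for a constant $l_{\max}$. Write $\Delta t_k=t_{k+1}-t_k$, and consider

$$\dot x(t)=-L^kx(t_k),\qquad t\in[t_k,t_{k+1}).\tag{1}$$

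**Assumption 1.** There are constants $\delta\in(0,1/2)$ and $\eta>0$, and an integer $h\ge1$, such that:

1. $\delta/l^k_{\max}\le\Delta t_k\le(1-\delta)/l^k_{\max}$ for all $k$.
2. The sequence $(L^k,\Delta t_k)$ is adapted, and for each $m$ the matrix $\mathbb E\{\sum_{k=m+1}^{m+h}L^k\mid\mathcal F_m\}$ has an $\eta$-spanning tree almost surely.

**Theorem 1.** *Under Assumption 1, system (1) reaches consensus almost surely.*

This contains [1, Theorem 2], whose proof takes the steps to be deterministic. With $L^k\equiv L$ it gives [1, Theorem 1].

*Proof.* We have $x(t_{k+1})=(I-\Delta t_kL^k)x(t_k)$. The matrix has row sums 1, diagonal entries at least $\delta$, and off-diagonal entries at least $(\delta/l_{\max})|l^k_{ij}|$. Theorem 3 of the Appendix therefore applies, with $\tau=0$ and with $\delta\eta/l_{\max}$ in place of $\eta$. Finally, $t_k\to\infty$, and $x(t)$ interpolates linearly between the vectors $x(t_k)$. ∎

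### B. Distributed Approach

Agent $i$ updates at times $0=t_i^0<t_i^1<\cdots$. On $[t_i^k,t_i^{k+1})$ it uses the $i$th row of a Laplacian $L^k=[l^k_{ij}]$, and its *held value* is $\hat x_i(t)=x_i(t_i^k)$. The algorithm is

$$\dot x_i(t)=-\sum_{j=1}^n l_{ij}^k\,\hat x_j(t),\qquad t\in[t_i^k,t_i^{k+1}).\tag{2}$$

For fixed $\delta_i\in(0,1/2)$, the lengths $\Delta t_i^k=t_i^{k+1}-t_i^k$ obey

$$\delta_i/l_{ii}^k\le\Delta t_i^k\le(1-\delta_i)/l_{ii}^k.\tag{3}$$

**Assumption 2.** One of the following holds.

- **(a)** $l_{ij}^k=\epsilon_i^kl_{ij}$, where $0<\epsilon_{\min}\le\epsilon_i^k\le\epsilon_{\max}$ and the fixed Laplacian $[l_{ij}]$ has a spanning tree.
- **(b)** For each $i$, the rows $(l_{i1}^k,\dots,l_{in}^k)$, $k\ge0$, are i.i.d., with $0<a_i\le l_{ii}^k\le b_i$ for constants $a_i,b_i$. The mean $\mathbb EL^k$ has a spanning tree.

In case (a), an agent with $l_{ii}=0$ has a constant state and is exempt from (3). We assign it the update times $0,1,2,\dots$, which changes no trajectory.

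**Theorem 2** ([1, Theorems 3–5]). *System (2)–(3) reaches consensus under Assumption 2(a). It reaches consensus almost surely under Assumption 2(b).*

We set up both cases together and then prove two lemmas. In either case there are constants $0<\alpha\le\beta$ such that, with $\delta=\min_i\delta_i$,

$$\alpha\le\Delta t_i^k\le\beta,\qquad l_{ii}^k\Delta t_i^k\le1-\delta.$$

Integrating (2) gives, for $t_i^k<t\le t_i^{k+1}$,

$$x_i(t)=\bigl(1-(t-t_i^k)l_{ii}^k\bigr)\hat x_i(t_i^k)+\sum_{j\ne i}|l_{ij}^k|\int_{t_i^k}^t\hat x_j(\sigma)\,d\sigma.\tag{4}$$

This is a convex combination of values held during $[t-\beta,t)$, and its first coefficient is at least $\delta$.

For $s\ge\beta$, let $J(s)$ be the smallest closed interval containing all values held during $[s-\beta,s]$, and let $D(s)$ be its length. By (4) and induction over the update times, $\hat x_i(t)$ and $x_i(t)$ lie in $J(s)$ for all $t\ge s$. The intervals $J(s)$ are thus nested, and it suffices to prove $D(s)\to0$.

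Fix the spanning tree of Assumption 2. Number the agents so that its root is 1 and each $i\ge2$ has a parent $p(i)<i$. Call an interval $[t_i^k,t_i^{k+1}]$ of agent $i\ge2$ *active* if $|l^k_{i,p(i)}|\ge\eta$. We choose $\eta\in(0,1/\alpha]$ small enough for the following to hold.

- In case (a), every interval is active. We put $q=0$.
- In case (b), each interval is inactive with probability at most some $q<1$. For each agent, the indicators of activity are i.i.d. in $k$.

Given $T\ge\beta$, call a time $s\ge\beta$ *good* if, for every $i\ge2$, the window $[s+(i-2)T,\ s+(i-1)T]$ contains an active interval of agent $i$.

**Lemma 1.** *Let $c=(\alpha\eta)^{n-1}\delta^{\,n\lceil nT/\alpha\rceil}$. If $s$ is good, then $D(s+nT)\le(1-c)D(s)$.*

*Proof.* Write $J(s)=[\underline x,\overline x]$. For $t\ge s$, let $N(t)$ count the updates of all agents in $(s,t]$, and put

$$u_i(t)=\delta^{-N(t)}\bigl(\hat x_i(t)-\underline x\bigr).$$

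Subtract $\underline x$ from every value in (4), and take $t=t_i^{k+1}>s$. All terms are then nonnegative. Keeping only the first term shows that $u_i$ is nondecreasing. Keeping only the parent's term, on an active interval in the window of agent $i$, gives

$$u_i\bigl(s+(i-1)T\bigr)\ge u_i(t_i^{k+1})\ge\eta\int_{t_i^k}^{t_i^{k+1}}u_{p(i)}(\sigma)\,d\sigma\ge\alpha\eta\,u_{p(i)}\bigl(s+(i-2)T\bigr).$$

Since $p(i)<i$ and $\alpha\eta\le1$, induction on $i$ yields $u_i(t)\ge(\alpha\eta)^{i-1}u_1(s)$ for $t\ge s+(i-1)T$.

Now $N(s+nT)\le n\lceil nT/\alpha\rceil$. Hence every value held during $[s+(n-1)T,\ s+nT]$ is at least $\underline x+c(\hat x_1(s)-\underline x)$. The same argument for $-x$ shows that it is at most $\overline x-c(\overline x-\hat x_1(s))$. These bounds differ by $(1-c)D(s)$, and $T\ge\beta$. ∎

**Lemma 2.** *There is a constant $T\ge\beta$ for which the good times are unbounded, always in case (a) and almost surely in case (b).*

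*Proof.* Choose an integer $K\ge1$ with $n\beta q^K<\alpha$, and put $T=(K+1)\beta$. For $i\ge2$, let $Z_i$ be the set of $t\ge0$ such that $[t,t+T]$ contains no active interval of agent $i$. In case (a), $Z_i$ is empty.

If $t\in Z_i\cap[t_i^k,t_i^{k+1})$, then the intervals numbered $k+1,\dots,k+K$ lie in $[t,t+T]$, so they are all inactive. Apply the strong law to each residue class of $k$ modulo $K$. Almost surely, the indices $k$ followed by $K$ inactive intervals have limiting frequency at most $q^K$.

Only indices $k\le R/\alpha$ give intervals meeting $[0,R]$, and each interval has length at most $\beta$. The Lebesgue measure of $Z_i\cap[0,R]$ is therefore at most $(\beta q^K/\alpha+o(1))R$.

A time $s\ge\beta$ fails to be good only if $s+(i-2)T\in Z_i$ for some $i\ge2$. Such times have upper density at most $(n-1)\beta q^K/\alpha<1$. ∎

*Proof of Theorem 2.* The function $D$ decreases to a limit $D_\infty\ge0$. Letting $s\to\infty$ through good times in Lemma 1 gives $D_\infty\le(1-c)D_\infty$. Hence $D_\infty=0$. ∎

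**Remark 1.** The exceptional null set in case (b) depends only on the weights. Outside it, consensus holds for all initial states and all update times satisfying (3), even times chosen with knowledge of future weights. Independence between different agents is not used.

**Remark 2.** The proof of [1, Theorem 5] uses independence of widely separated matrices of the merged system. This does not follow from (3) and Assumption 2(b) alone. For example, take a fixed $L$ with unit diagonal, and let all agents share a period $\Delta$ drawn once from $\{1/3,2/3\}$. Every matrix is then the same random matrix $I-\Delta L$. The proof above needs no such independence.

## IV. Numerical Example

We compute the constants for the four-agent network simulated in [1]. At each update, each agent selects one of two neighbours with equal probability and gives it weight 1. The choices of agents $1,2,3,4$ are $\{2,4\}$, $\{1,3\}$, $\{2,4\}$ and $\{2,3\}$, and $\delta_i=0.1$.

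For the tree $1\to2\to3\to4$ we may take $\alpha=0.1$, $\beta=0.9$, $\eta=1$ and $q=1/2$. Then $K=6$ and $T=6.3$ serve in Lemma 2. Almost surely, for every choice of update intervals in $[0.1,0.9]$, the good times have lower density at least $1-27/64$, and the agents reach consensus.

## V. Conclusion

The six theorems of [1] follow from scalar bounds on the distances of the states to the two ends of their range. When the spanning tree is fixed, these bounds pass from parent to child. When only a varying, conditionally expected tree is available, a random threshold makes the counting argument valid on every sample path. Conditional expectation is then needed only to estimate that threshold.

## Appendix: Discrete-Time Consensus Analysis

### A. Preliminaries

Fix an integer $\tau\ge0$. Given $x(-\tau),\dots,x(0)$, consider

$$x_i(k+1)=\sum_{d=0}^{\tau}\sum_{j=1}^n a_{ij}^d(k)\,x_j(k-d),\qquad k\ge0,\tag{5}$$

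where $a_{ij}^d(k)\ge0$ and $\sum_{d,j}a_{ij}^d(k)=1$. Put $b_{ij}(k)=\sum_d a_{ij}^d(k)\in[0,1]$ and $B(k)=[b_{ij}(k)]$.

Here $J(k)$ denotes the smallest interval containing all entries of $x(k-\tau),\dots,x(k)$, and $D(k)$ is its length. By (5), $J(k+1)\subseteq J(k)$. Consensus therefore follows from $D(k)\to0$.

### B. Discrete-Time Delayed Consensus Analysis

**Theorem 3** ([1, Theorem 6]; see also [3, Theorem 3.2]). *Let the coefficients of (5) be adapted to $\{\mathcal F_k\}$. Suppose there are constants $\delta,\eta>0$ and an integer $h\ge1$ such that, almost surely:*

1. *$a_{ii}^0(k)\ge\delta$ for all $i$ and $k$.*
2. *$\mathbb E\{\sum_{k=m+1}^{m+h}B(k)\mid\mathcal F_m\}$ has an $\eta$-spanning tree for every $m\ge0$.*

*Then (5) reaches consensus almost surely. Moreover, for deterministic initial data, $s\ge1$ and $H=(n-1)(\tau+h)+\tau$,*

$$\mathbb ED(s+H)\le\Bigl(1-\tfrac12\,\delta^H(\eta/h)^{n-1}\Bigr)\,\mathbb ED(s).\tag{6}$$

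The tree and its root may depend on $m$ and on the sample point. In [1], $\eta=\delta$ and $a_{ii}^d(k)=0$ for $d\ge1$, so the hypothesis $B(k)\ge\delta I$ made there is condition 1. The hypotheses force $\delta\le1$ and $\eta\le h$.

*Proof.* By linearity, it suffices to treat a finite basis of initial data, so we take the data to be deterministic. Fix $s\ge1$ and write $J(s)=[\underline x,\overline x]$. Define times and windows by

$$s_r=s+r(\tau+h),\qquad W_r=\{s_r+\tau,\dots,s_{r+1}-1\}.$$

Each window consists of $h$ consecutive times.

*Step 1: Rescaled distances.* For $k\ge s$, put

$$u_i(k)=\delta^{s-k}\bigl(x_i(k)-\underline x\bigr),\qquad v_i(k)=\delta^{s-k}\bigl(\overline x-x_i(k)\bigr).$$

Both $x-\underline x$ and $\overline x-x$ satisfy (5) and are nonnegative from time $s-\tau$ on. Let $z$ be either $u$ or $v$. Keeping only the term with $a_{ii}^0(k)$ shows that $z_i$ is nondecreasing. Keeping only the terms of agent $j$ then gives, for $k\in W_r$,

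$$z_i(s_{r+1})\ge z_i(k+1)\ge\sum_{d=0}^\tau\delta^{-d-1}a_{ij}^d(k)\,z_j(k-d)\ge b_{ij}(k)\,z_j(s_r).\tag{7}$$

*Step 2: The threshold.* Starting from $\theta_0=D(s)/2$, define recursively

$$U_r=\{i:u_i(s_r)<\theta_r\},\qquad V_r=\{i:v_i(s_r)<\theta_r\},\qquad\theta_{r+1}=w_r\theta_r.$$

Here $w_r=1$ if $U_r$ or $V_r$ is empty, and otherwise

$$w_r=\max\{b_{ij}(k):\ k\in W_r,\ (j,i)\text{ enters }U_r\text{ or enters }V_r\}.$$

Since $u_i(s)+v_i(s)=2\theta_0$, the sets $U_0$ and $V_0$ are disjoint. The threshold never increases and the rescaled distances never decrease. So both sets can only shrink, and they remain disjoint.

Suppose that $U_r$ and $V_r$ are both nonempty. Take a pair $(j,i)$ attaining $w_r$, and say that it enters $U_r$; the other case is symmetric. By (7),

$$u_i(s_{r+1})\ge w_r\,u_j(s_r)\ge w_r\theta_r=\theta_{r+1},$$

so $i\in U_r\setminus U_{r+1}$. Thus $|U_r|+|V_r|$, which starts at $n$ or less, drops at every step while both sets are nonempty. Hence $U_{n-1}$ or $V_{n-1}$ is empty.

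If $U_{n-1}$ is empty, then $x_i(k)\ge\underline x+\delta^H\theta_{n-1}$ for all $i$ and all $k$ from $s_{n-1}=s+H-\tau$ to $s+H$. If $V_{n-1}$ is empty, the symmetric bound holds at $\overline x$. In either case,

$$D(s+H)\le D(s)-\delta^H\theta_{n-1}.\tag{8}$$

*Step 3: Expectation.* The quantities $\theta_r$, $U_r$ and $V_r$ depend only on coefficients at times before $s_r$. They are therefore $\mathcal F_m$-measurable for $m=s_r+\tau-1$, and $W_r=\{m+1,\dots,m+h\}$. Where both sets are nonempty, condition 2 and (F) give

$$\mathbb E\{w_r\mid\mathcal F_m\}\ \ge\max_{(j,i)\text{ enters }U_r\text{ or enters }V_r}\ \frac1h\,\mathbb E\Bigl\{\sum_{k\in W_r}b_{ij}(k)\Bigm|\mathcal F_m\Bigr\}\ \ge\ \frac\eta h.$$

Elsewhere $w_r=1\ge\eta/h$. The tower property gives $\mathbb E\theta_{r+1}\ge(\eta/h)\,\mathbb E\theta_r$, and so

$$\mathbb E\theta_{n-1}\ge\tfrac12(\eta/h)^{n-1}\,\mathbb ED(s).$$

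Taking expectations in (8) proves (6). Hence $\mathbb ED(k)\to0$. Since $D(k)$ is nonnegative and nonincreasing, $D(k)\to0$ almost surely. ∎

## References

[1] B. Liu, W. Lu, L. Jiao and T. Chen, "Structure-based self-triggered consensus in networks of multiagents with switching topologies," arXiv:1501.07349, 2015.

[2] B. Liu, W. Lu and T. Chen, "Consensus in networks of multiagents with switching topologies modeled as adapted stochastic processes," *SIAM J. Control Optim.*, vol. 49, 2011.

[3] W. Lu, F. M. Atay and J. Jost, "Consensus and synchronization in discrete-time networks of multi-agents with stochastically switching topologies and time delays," *Netw. Heterog. Media*, vol. 6, 2011; arXiv:0912.2425.

[4] A. Aghajan and B. Touri, "Distributed optimization over dependent random networks," arXiv:2010.01956.

[5] G. Shi, B. D. O. Anderson and K. H. Johansson, "Consensus over random graph processes: Network Borel–Cantelli lemmas for almost sure convergence," arXiv:1112.1336.

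[6] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, 1989, Section 7.3.

[7] V. D. Blondel, J. M. Hendrickx, A. Olshevsky and J. N. Tsitsiklis, "Convergence in multiagent coordination, consensus, and flocking," *Proc. 44th IEEE Conf. Decision and Control*, 2005.

[8] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Automat. Control*, vol. 50, 2005.

[9] B. Charron-Bost, M. Függer and T. Nowak, "Approximate consensus in highly dynamic networks: The role of averaging algorithms," arXiv:1408.0620.
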